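\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}\huge{Coordination Failure when Agents Observe Actions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} We ask whether precise private signals over actions force agents to coordinate in the regime change game of Grafenhofer and Kuhle (2019), with a flat prior, independent errors, and a normal signal over the fundamental. If errors in observing actions are uniform on $[-\sigma,\sigma]$, with $\sigma<1/2$, then all equilibria are perfectly coordinated, for every precision of the fundamental signal, if and only if $1/(2\sigma)$ is an integer. If these errors are normal, coordination can fail on any given compact subinterval of the coordination region, at every sufficiently high precision $\alpha$. The attack then tracks the strength of the status quo, and the outcome switches a number of times of order $\alpha$. This order is minimal among equilibria that are nearly coordinated in and near the dominance regions. A bound for all equilibria shows that, as errors in observing actions vanish, tracking the status quo is the only way in which agents can stay divided.}

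\medskip
\noindent\emph{VLADIMIR: Well? Shall we go?}\\
\emph{ESTRAGON: Yes, let's go. (They do not move.)}\footnote{From Samuel Beckett's ``Waiting for Godot.''}

\section{Introduction}

Models of runs and revolts often let agents watch the crowd that they may join. One expects people who have the same preferences, and who see each other clearly, to end up doing the same thing.

\citet{GK19,GK21} add a private signal over the aggregate attack to a global game of regime change. When this signal is precise, they obtain a continuum of equilibria, each with a single threshold. With bounded errors, everybody attacks below the threshold and nobody attacks above it. With unbounded errors, the same is approximately true. Observing actions thus \emph{allows} agents to coordinate. We study how far this conclusion can be strengthened: does it \emph{force} them to?

We keep their game and assume that the signal over the fundamental $\theta$ is normal, with a fixed variance and an independent error. There are three findings.

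First, take uniform errors on $[-\sigma,\sigma]$ in the signal over actions, with $\sigma<\frac12$. If $\sigma\in\{\frac14,\frac16,\frac18,\dots\}$, every equilibrium is perfectly coordinated. For every other $\sigma$, agents can be divided on a set of states of positive measure, provided that the fundamental signal is noisy enough. Narrowing the error can therefore destroy the guarantee of coordination.

Second, for any bounded error density with mean absolute error at most $\varepsilon\le1/e$, every equilibrium attack $A(\theta)$ satisfies
\[
\int A(1-A)\,|A-\theta|\,d\theta=O\big(\varepsilon\log(1/\varepsilon)\big).
\]
At most states the attack is thus close to $0$, to $1$, or to the tipping point $\theta$.

Third, the tipping point cannot be removed from this list. With normal errors of high precision $\alpha$, we construct equilibria in which agents are divided on almost the whole coordination region. There, the mean distance of the attack from $\theta$ is exponentially small in $\alpha$, and so is the mean distance of beliefs from indifference. These equilibria have of order $\alpha$ thresholds. We prove a matching lower bound for equilibria that are nearly coordinated in and near the dominance regions.

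\emph{Interpretation:} A depositor who sees that a third of the others are queueing can join with probability one third. She then does as well as the average depositor, and in equilibrium she \emph{is} the average depositor. So whenever the crowd is divided, her information must be almost worthless. Some uniform errors permit exact imitation, and then the crowd cannot be divided at all. Normal errors permit only approximate imitation. The slack, however small, supports a queue that is just about long enough to break the bank. Depositors know the queue and the bank's strength almost exactly, and still cannot tell whether the bank will fail.

\emph{Related literature:} The game goes back to \citet{CvD93} and \citet{MS98}. \citet{AW06} add public signals over the attack. The closest work is \citet{GK19,GK21}. For the model with two signals, they give sufficient conditions for multiplicity, but no restrictions that hold across all equilibria. In a variant with one signal, they note a third, intermediate, solution for the size of the attack and set it aside. Our examples use intermediate solutions in the model with two signals. Seeking predictions that hold in all equilibria follows \citet{AP13}.

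Exact observation of actions or of an aggregate is known to produce agreement or common information, see \citet{Aum76}, \citet{MP86} and \citet{MP03}. The imitation argument comes from social learning, see \citet{BF04}, \citet{GaK03} and \citet{RSV09}. It gives agreement up to indifference. \citet{MMST20} exclude indifference when infinitely many agents with conditionally i.i.d.\ signals observe all actions and the binary state is exogenous. Here observation is noisy and the outcome is endogenous, and near indifference can persist. In the limit it resembles an endogenous sharing rule of \citet{SZ90}, although our equilibria are pure and use a fixed rule for ties.

\emph{Organization:} Section \ref{model} recalls the game. Section \ref{imitation} treats uniform errors and then general errors. Section \ref{tipping} contains the example and the lower bound for normal errors. Section \ref{discussion} discusses their scope. The longer proofs are in the appendices.

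\section{A coordination game with observed actions}\label{model}

A unit mass of agents decide whether to attack a status quo of strength $\theta$. It falls if the mass $A$ of attackers is at least $\theta$. Attacking pays $1-c$ if it falls and $-c$ otherwise, where $c\in(0,1)$. Abstaining pays zero. The prior on $\theta$ is uniform on $\R$, and each agent privately observes
\[
x=\theta+\epsilon^x,\qquad y=A+\epsilon^y .
\]
The errors are independent. Throughout, $\epsilon^x\sim\mathcal N(0,\sigma_x^2)$ has density $g$, and $\epsilon^y$ has a bounded density $f$. We write $\chi$ for indicators and put $m:=\min\{c,1-c\}$.

An \emph{attack function} is a Borel map $A:\R\to[0,1]$. Its \emph{outcome} is $s(\theta):=\chi_{\{A(\theta)\ge\theta\}}$. Thus $s=1$ on the dominance region $\theta\le0$, and $s=0$ on the dominance region $\theta>1$. The coordination region is $(0,1)$. Put
\begin{align*}
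Q(x,y)&:=\int g(x-\theta)f(y-A(\theta))\,d\theta,\\
U(x,y)&:=\int (s(\theta)-c)\,g(x-\theta)f(y-A(\theta))\,d\theta .
\end{align*}
The posterior probability $p(x,y)$ that the status quo falls satisfies $U=(p-c)Q$. A \emph{strategy} is a measurable map $a:\R^2\to[0,1]$. If the observed attack has size $b$, it produces the attack
\[
\Psi_a(\theta,b):=\iint a(x,y)\,g(x-\theta)f(y-b)\,dx\,dy .
\]

\begin{mydef}[Equilibrium]\label{eq}
An attack function $A$ is an equilibrium if $A(\theta)=\Psi_a(\theta,A(\theta))$ for all $\theta$, where $a=\chi_{\{U\ge0\}}$.
\end{mydef}

This is Definition 1 of \citet{GK19}. Nothing below depends on the action taken at signals with $Q=0$. An equilibrium is \emph{perfectly coordinated} if $A=s$ almost everywhere. Its \emph{thresholds} are the discontinuities of $s$. We denote their number by $n\in\{1,2,\dots,\infty\}$.

We write $\av{X}:=\int E[X\mid\theta]\,d\theta$. If $v$ is a function of the signals with $\av{|v|}<\infty$, Fubini's theorem gives
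\begin{equation}\label{fubini}
\av{(s-c)v}=\iint vU\,dx\,dy=\av{(p-c)v}.
\end{equation}
We also use a standard property of the normal density:
\begin{itemize}
\item[(G)] If $u$ is bounded and measurable, and the convolution $u*g$ vanishes on a set of positive measure, then $u=0$ almost everywhere.
\end{itemize}
Indeed, $u*g$ is analytic and the Fourier transform of $g$ has no zeros. Finally, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $c$ and $\sigma_x$ and, in the results of Section \ref{tipping}, on the parameter $\delta$ introduced there.

\section{Imitation and Equilibrium}\label{imitation}

Since the prior is improper, we first control distant states.

\begin{lemma}\label{tails}
In every equilibrium, $\int_{|\theta|\ge k}|A-s|\,d\theta\le Ce^{-\kappa k^2}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Integrating $aU\ge0$ over $x>k/2$ gives
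$c\av{(1-s)a\chi_{\{x>k/2\}}}\le\av{s\chi_{\{x>k/2\}}}$. Hence
\[
\int_k^\infty A\,d\theta\le\frac1c\int_{-\infty}^1P(x>k/2\mid\theta)\,d\theta+\int_k^\infty P(x\le k/2\mid\theta)\,d\theta\le Ce^{-\kappa k^2}.
\]
The left tail follows in the same way from $(1-a)U\le0$.
\end{proof}

Proposition 1 of \citet{GK19} gives a continuum of perfectly coordinated equilibria whenever $|\epsilon^y|\le\sigma<\frac12$. For uniform errors, we determine when there are no equilibria of another kind.

\begin{prop}\label{uniform}
Let $\epsilon^y$ be uniform on $[-\sigma,\sigma]$, with $0<\sigma<\frac12$. Put $L:=2\sigma$, $N:=\lfloor1/L\rfloor$ and $\rho:=1-NL$.
\begin{enumerate}
\item If $1/L$ is an integer, then for every $\sigma_x$ every equilibrium is perfectly coordinated.
\item If $1/L$ is not an integer and $\sigma_x\ge1/(\rho(L-\rho))$, then some equilibrium has $\rho\le A\le1-\rho$ on a set of positive measure.
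\end{enumerate}
\end{prop}

\begin{proof}
Part 2 is proved in Appendix \ref{proof_uniform}. For part 1, let $h(y)$ be the multiple of $L$ nearest to $y$. Then $E[h(b+\epsilon^y)]=b$ for all $b$, which is the dithering identity of \citet{Sch64}. Because $1/L$ is an integer, $h\in[0,1]$ on the range $(-\sigma,1+\sigma)$ of possible signals. Moreover, $0<h<1$ on $(\sigma,1-\sigma)$.

In equilibrium, $E[a\mid\theta]=A=E[h\mid\theta]$. Thus $E[|a-h|\mid\theta]\le2\min\{A,1-A\}$, which is integrable by Lemma \ref{tails}. By \eqref{fubini},
\begin{equation}\label{identity}
\iint|a-h|\,|U|=\iint(a-h)U=\av{(s-c)(a-h)}=0 .
\end{equation}
So $U=0$ almost everywhere on $\R\times(\sigma,1-\sigma)$. By (G), and since $s\ne c$, we get $f(y-A(\theta))=0$ for almost all $\theta$ and $y\in(\sigma,1-\sigma)$. But every attack in $(0,1)$ generates such signals with positive probability. Hence $A\in\{0,1\}$ almost everywhere.

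It remains to check the dominance regions. Suppose that $A=0$ on a set of negative states of positive measure. An agent with $|y|<\sigma$ then has $p\to1$ as $x\to-\infty$, because the status quo survives only at positive states. So a positive mass of agents attacks at each state with $A=0$, a contradiction. The same argument excludes $A=1$ on a set of states $\theta>1$ of positive measure.
\end{proof}

\begin{example}
Let $\sigma_x=25$. All equilibria are perfectly coordinated for $\sigma=\frac14$. This is false for $\sigma=\frac15$, where $L=0.4$ and $\rho=0.2$. It is true again for $\sigma=\frac16$.
\end{example}

\subsection{General Errors}

For other errors, bounded or not, an agent can still attack with probability $y$, truncated to $[0,1]$. Identity \eqref{identity} then holds approximately.

\begin{prop}\label{general}
Suppose that $E|\epsilon^y|\le\varepsilon\le1/e$. Then every equilibrium satisfies
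\begin{align}
\int A(1-A)\Big(|A-\theta|+E\big[|p-c|\,\big|\,\theta\big]\Big)d\theta&\le C\varepsilon\log(1/\varepsilon),\label{three}\\
\int A(1-A)\,d\theta&\le C\sqrt{n\,\varepsilon\log(1/\varepsilon)}.\label{few}
\end{align}
\end{prop}
\begin{proof}See Appendix \ref{proof_general}.\end{proof}

By \eqref{few}, precise observation forces near unanimity in all equilibria with a bounded number of thresholds. By \eqref{three}, the only alternative to unanimity is an attack near the tipping point, carried out by nearly indifferent agents. We now show that this alternative occurs.

\section{Equilibria at the Tipping Point}\label{tipping}

Let $\epsilon^y\sim\mathcal N(0,1/\alpha)$. Fix $\delta\in(0,\frac1{16})$ and put $I:=[8\delta,1-8\delta]$. We call an attack function \emph{anchored} if $A\ge1-2\delta$ to the left of $I$ and $A\le2\delta$ to the right of $I$. \citet{GK19} work with bounds of this kind on both sides of a single threshold. We leave $A$ unrestricted on $I$.

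\begin{prop}\label{existence}
There is an $\alpha_0=\alpha_0(c,\sigma_x,\delta)$ with the following property. For every $\alpha\ge\alpha_0$ and every partition of $I$ into Borel sets $H,Z,M$, some anchored equilibrium satisfies
\[
A>1-\delta\text{ on }H,\qquad A<\delta\text{ on }Z,\qquad 3\delta<A<1-3\delta\text{ on }M .
\]
If $M=I$, it can be chosen with at most $C\alpha$ thresholds.
\end{prop}
\begin{proof}See Appendix \ref{proof_existence}.\end{proof}

The proof selects, at each state in $M$, an intermediate solution of $b=\Psi_a(\theta,b)$. There may be many solutions, and a selected one may jump as the strategy changes. Randomizing among them is not allowed by Definition \ref{eq}. We use the binary digits of $\theta$ to make a deterministic selection that, at almost every state, is continuous in the strategy.

\subsection{The Number of Thresholds}

The next result describes every anchored equilibrium, and in particular those just constructed.

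\begin{prop}\label{rigidity}
For $\alpha\ge\alpha_0$, let $A$ be an anchored equilibrium, and let $M:=\{\theta:\delta\le A(\theta)\le1-\delta\}$ have Lebesgue measure $|M|$. Then:
\begin{enumerate}
\item $\int_M\big(|A-\theta|+E[|p-c|\mid\theta]\big)\,d\theta\le Ce^{-\kappa\alpha}$.
\item $\big|\int_{J\cap M}(s-c)\,d\theta\big|\le C/\alpha$ for every interval $J$.
\item $n\ge\kappa\alpha|M|$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{proof_rigidity}.\end{proof}

Together, the two propositions show that \emph{the least number of thresholds in an anchored equilibrium with $M=I$ lies between $\kappa\alpha$ and $C\alpha$.} In such an equilibrium the attack is close to $\theta$, so stronger regimes face larger attacks. The status quo falls at about a fraction $c$ of the states in any fixed subinterval of $I$, regardless of its strength. The outcome alternates at the scale of the error's variance $1/\alpha$, which is much finer than its standard deviation.

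It also follows that none of the three values in \eqref{three} can be dropped. A Borel function on $[0,1]$ is a limit in measure of equilibria, along some sequence $\alpha\to\infty$, if and only if its value at almost every $\theta$ is $0$, $\theta$ or $1$. Necessity is \eqref{three}. For sufficiency, apply Proposition \ref{existence} to the corresponding partition of $I$. Then $A\to\theta$ on $M$ by Proposition \ref{rigidity}, while $A\to1$ on $H$ and $A\to0$ on $Z$ by \eqref{three}. Finally, let $\delta\to0$ along a diagonal sequence.

\section{Discussion}\label{discussion}

Can an analyst who knows that agents watch each other closely rule out a large attack that fails? If errors are uniform and $1/(2\sigma)$ is an integer greater than one, she can, at almost every state. If errors are normal, high precision is not enough. She needs a further restriction, and Propositions \ref{general} and \ref{rigidity} say how much unanimity a limit on the number of thresholds delivers.

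Our examples concern the equilibria of Definition \ref{eq}, and we do not claim that they are stable. On the set $M$ of Proposition \ref{existence}, the map $b\mapsto\Psi_a(\theta,b)$ crosses the diagonal from below, so naive adjustment with a fixed strategy moves away from the equilibrium attack. We leave open whether stable examples exist, and whether part 2 of Proposition \ref{uniform} holds for small $\sigma_x$. Finally, the sharp order $\alpha$ is proved for anchored equilibria only. Without anchoring, \eqref{few} gives a lower bound of order $\sqrt\alpha/\log\alpha$ when agents are divided on $I$.

\appendix

\section{Selecting the Size of the Attack}\label{selection}

For a strategy $a$, put $D_a(\theta,b):=\Psi_a(\theta,b)-b$. This function is continuous, it is bounded by $1$ for $b\in[0,1]$, and
$|\partial_\theta D_a|\le\int\max\{g',0\}=g(0)$. We give strategies the weak$^*$ topology of $L^\infty(\R^2)$, in which they form a compact, convex, metrizable set. The functions $D_a$ are equicontinuous, so $a_j\to a$ implies $D_{a_j}\to D_a$ uniformly on compact sets.

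Let $d_1(\theta),d_2(\theta),\dots$ be the binary digits of the fractional part of $\theta$. Define
\[
r(\theta):=\sum_{j\ge1}2^{-j}d_{2j}(\theta),\qquad V_a(\theta,b):=\int_0^bD_a(\theta,u)\,e^{r(\theta)u}\,du .
\]
A \emph{bracket} $(b^-|\,b^+)$ is an ordered pair of distinct points of $[0,1]$. If $b^-<b^+$, its \emph{selected points} at $\theta$ are the minimizers of $V_a(\theta,\cdot)$ on $[b^-,b^+]$. Otherwise they are the maximizers on $[b^+,b^-]$. The first-order conditions show that every selected point is a root of $D_a(\theta,\cdot)$ whenever
\begin{equation}\label{bracket}
D_a(\theta,b^-)\le0\le D_a(\theta,b^+).
\end{equation}

\begin{lemma}\label{select}
Fix a strategy and a bracket. For almost every $\theta$, the function $D_a(\theta,\cdot)$ vanishes identically between any two selected points.
\end{lemma}

The idea is that raising $r$ moves the optimizers in one direction, as in \citet{QS09}, and that $r(\theta)$ is too irregular to maintain a tie.

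\begin{proof}
We drop the index $a$ and treat minimizers. For maximizers, replace $D$ by $-D$. Suppose that $b_1<b_2$ are minimizers at $\theta$, and that $D(\theta,\cdot)$ does not vanish identically between them. Integration by parts gives
\begin{equation}\label{tilt}
\int_{b_1}^{b_2}uD(\theta,u)e^{r(\theta)u}\,du=-\int_{b_1}^{b_2}\big(V(\theta,u)-V(\theta,b_1)\big)\,du<0 .
\end{equation}
Fix $\eta>0$. It suffices to show that the states which have a pair $b_1<b_2$ with \eqref{tilt} at most $-\eta$ form a null set. Choose such a pair for each of these states. Split the states into finitely many sets $E$, on each of which $b_1$ and $r$ vary by at most $\eta/12$.

Take $\theta,\theta'\in E$ with $r':=r(\theta')>r:=r(\theta)$, and mark the pair of $\theta'$ by primes. Optimality gives
\[
V(\theta',b_2)-V(\theta',b_1')\ge0\ge V(\theta,b_2)-V(\theta,b_1').
\]
Subtracting, and expanding $e^{r'u}$ around $r$, we obtain
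\begin{align*}
0&\le\int_{b_1'}^{b_2}\big(D(\theta',u)e^{r'u}-D(\theta,u)e^{ru}\big)\,du\\
&\le e\,g(0)|\theta-\theta'|+(r'-r)\big(-\eta+e|b_1-b_1'|+e(r'-r)\big)\\
&\le e\,g(0)|\theta-\theta'|-\tfrac\eta2(r'-r).
\end{align*}
Thus $r$ is Lipschitz on $E$, with constant $\Lambda:=2e\,g(0)/\eta$. Now consider a dyadic interval of length $4^{-j}$. On it, $r$ is uniformly distributed over an interval of length $2^{-j}$. On its intersection with $E$, the values of $r$ lie in an interval of length $\Lambda4^{-j}$. So $E$ occupies, in outer measure, at most a fraction $\Lambda2^{-j}$ of each such dyadic interval. Letting $j\to\infty$ shows that $E$ is null.
\end{proof}

Both constructions use the theorem of \citet{Gli52}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point.

\section{Proof of Proposition \ref{uniform}, Part 2}\label{proof_uniform}

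Shift $y$ by $\sigma$, so that it is uniform on $[A,A+L]$. Here $0<\rho<L$ and $\rho<\frac12$. Let $\mathcal S$ be the set of strategies with $a=0$ for $y\le L$ and $a=1$ for $y\ge1$. For these strategies, $0$ and $1$ are roots of $D_a(\theta,\cdot)$ at every state. We call $\{(x,y):L<y<1\}$ the \emph{strip}.

\medskip
1.) \emph{Brackets.} The sets
\[
P^-:=\{\rho,\rho+L,\dots,\rho+(N-1)L\},\qquad P^+:=\{L,2L,\dots,NL\}
\]
are disjoint and lie in $[\rho,1-\rho]$. Put $T^\pm(a):=\sum_{b\in P^\pm}D_a(0,b)$. The intervals $[b,b+L]$ tile $[\rho,1]$ for $b\in P^-$, and they tile $[L,1+L-\rho]$ for $b\in P^+$. Hence, for every $a\in\mathcal S$,
\[
T^+(a)-T^-(a)=\frac{L-\rho}{L}-N(L-\rho)=\frac{\rho(L-\rho)}{L}.
\]
For each bracket $k=(b^-|\,b^+)$ with $b^\pm\in P^\pm$, define
\[
\ell_k(a):=\Big(\min_{\theta\in[0,1]}\min\{-D_a(\theta,b^-),\,D_a(\theta,b^+)\}\Big)_+\in[0,1],
\]
where $t_+:=\max\{t,0\}$. Put $T:=T^++T^-$. If $T(a)=0$, then, since $NL<1$, both $D_a(0,b^+)$ and $-D_a(0,b^-)$ exceed $\rho(L-\rho)/2$ for some bracket. Our assumption on $\sigma_x$ gives $g(0)<\rho(L-\rho)/2$. Therefore
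\begin{equation}\label{active}
T(a)=0\quad\Longrightarrow\quad\ell_k(a)>0\text{ for some }k .
\end{equation}

2.) \emph{States.} For each $k$, reserve compact intervals $J_k\subset(\rho/2,\rho)$ and $J_k'\subset(1-\rho,1-\rho/2)$ of positive length. Choose them all disjoint, with total length below $m\rho/8$. An attack in $[\rho,1-\rho]$ succeeds on $J_k$ and fails on $J_k'$.

Given $a\in\mathcal S$ and a number $\lambda\in[-2,2]$, we call \emph{active} the leftmost fraction $\ell_k(a)(1+\lambda)_+/3$ of $J_k$ and the leftmost fraction $\ell_k(a)(1-\lambda)_+/3$ of $J_k'$, taken as open intervals. We set $A=1$ on $(-\infty,\rho/4]\cup[1-\rho/2,1-\rho/4]$, where the attack succeeds. At all other inactive states we set $A=0$, and the attack fails.

For the moment, the attack at an active state may be random. Let $\mathcal Y$ be the set of probability kernels $(\mu_\theta)$ on the reserved states such that $\mu_\theta$ is supported between the endpoints of $k$ for $\theta\in J_k\cup J_k'$. Identify $\mu$ with the measure $d\theta\,\mu_\theta(db)$. Under weak convergence, $\mathcal Y$ is compact and convex. The integral of a bounded function that is measurable in $\theta$ and continuous in $b$ is continuous on $\mathcal Y$ \citep{Bal88}. Each triple $(a,\lambda,\mu)$ defines a payoff function $U$, in which $f(y-A(\theta))$ is replaced by $\mu_\theta([y-L,y])/L$ at active states.

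The actions that $\mathcal S$ prescribes outside the strip are always strictly optimal. Indeed, $\sigma_x\ge1$ implies
\[
g(x-\theta)\le2\big(g(x-\theta')+g(x-\theta'')\big)\quad\text{for all $x$ and }0\le\theta'\le\theta\le\theta''\le1 .
\]
All active states lie between the intervals $(\rho/4,\rho/2)$ and $(1-\rho/4,1)$, on which $A=0$. Averaging over these intervals gives $g(x-\theta)\le\frac8\rho\int_{\{A=0\}}g(x-\theta')\,d\theta'$ for active $\theta$. By the bound on the reserved length, $U<0$ for $0\le y\le L$. In the same way, the intervals $(0,\rho/4)$ and $(1-\rho/2,1-\rho/4)$ give $U>0$ for $1\le y\le1+L$.

\medskip
3.) \emph{Fixed point.} Map $(a,\lambda,\mu)\in\mathcal S\times[-2,2]\times\mathcal Y$ to the set of all $(a',\lambda',\mu')$ in the same space such that:
\begin{itemize}
\item $a'$ maximizes the integral of $a'U$ over the strip among all strategies, and satisfies $\lambda-1\le a'\le\lambda+2$ there;
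\item $\lambda'$ minimizes $\lambda'T(a)$;
\item for almost every reserved $\theta$, the measure $\mu'_\theta$ is supported on the points that $V_a$ selects in the bracket of $\theta$.
\end{itemize}
The inequalities on $a'$ are compatible with optimality. They are void if $|\lambda|\le1$. If $\lambda>1$, the attack succeeds at all active states, so $a'=1$ is optimal on the strip. If $\lambda<-1$, then $a'=0$ is optimal. The third condition says that $\mu'$ minimizes an integral of $\pm V_a$. All three objectives are jointly continuous, and affine in the variable that is chosen. So the graph is closed, the values are nonempty and convex, and there is a fixed point $(a,\lambda,\mu)$.

If $T(a)>0$, then $\lambda=-2$ and $a=0$ on the strip. This gives $\Psi_a(0,b)=(b+L-1)_+/L<b$ on $(0,1)$, so $T(a)<0$. If $T(a)<0$, then $\lambda=2$ and $\Psi_a(0,b)=\min\{b/L,1\}>b$ on $(0,1)$, so $T(a)>0$. Hence $T(a)=0$. By \eqref{active}, the active states have positive measure. They satisfy \eqref{bracket}, so $\mu_\theta$ is supported on roots of $D_a(\theta,\cdot)$ at almost all of them.

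\medskip
4.) \emph{The fixed point is pure.} Let $\pi:=\int\mu_\theta\,d\theta$, where the integral runs over active states. Take $b$ in the support of $\pi$ and $y\in(b,b+L)\cap(L,1)$. Then $\pi([y-L,y])>0$, so (G) shows that $U(x,y)\ne0$ for almost all $x$. Together with step 2, this yields
\begin{equation}\label{pure}
a=\chi_{\{U\ge0\}}\ \text{ a.e.\ on }\R\times(b,b+L),\quad\text{for every }b\in\operatorname{supp}\pi .
\end{equation}

Suppose that $\mu_\theta$ is not a point mass for a set of active states of positive measure. Then the support of $\int\mu_\theta\otimes\mu_\theta\,d\theta$ contains a point $(b_1,b_2)$ with $b_1<b_2$, and both coordinates lie in $\operatorname{supp}\pi$. For each $b\in(b_1,b_2)$, a positive measure of states has selected points on both sides of $b$. By Lemma \ref{select}, $D_a(\theta,b)=0$ at almost all of these states. By (G),
\[
\frac1L\int_b^{b+L}a(x,y)\,dy=b\quad\text{for almost all }x .
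\]
By continuity in $b$, one null set of signals $x$ serves for all $b\in(b_1,b_2)$. Differentiating gives $a(x,b+L)=a(x,b)+L$ almost everywhere on $\R\times(b_1,b_2)$.

For almost every $b$ with $b_1<b<\min\{b_2,b_1+L\}$, there is a $j\ge1$ with $b+jL\in(b_2,b_2+L)$. Iterating, $a(x,b+jL)-a(x,b)=jL$. By \eqref{pure}, both terms on the left are $0$ or $1$. So $jL=1$, which is impossible because $1/L$ is not an integer.

Thus, at almost every active state, $\mu_\theta$ is a point mass at a root $A(\theta)\in\operatorname{supp}\pi\subset[\rho,1-\rho]$. Put $A=0$ on a Borel null set of active states that contains the exceptions. This leaves $U$ unchanged. By step 2 and \eqref{pure}, $A$ is an equilibrium.\qed

\section{Proof of Proposition \ref{general}}\label{proof_general}

Let $h$ be the point of $[0,1]$ nearest to $y$. Put $W:=A(1-A)$, $w:=h(1-h)$ and $B:=\varepsilon\log(1/\varepsilon)$. Let $K:=C_0\sqrt{\log(1/\varepsilon)}$ and $\chi:=\chi_{\{|x|\le K\}}$. Since $\av\chi=2K$ and $|w-W|\le|h-A|\le|\epsilon^y|$, we have
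\begin{equation}\label{bias}
\av{|w-W|\chi}\le\av{|h-A|\chi}\le2K\varepsilon .
\end{equation}
Note that $E[|a-A|\mid\theta]=2W\le2|A-s|$. We use normal tails for $|\theta|\le K/2$ and Lemma \ref{tails} for $|\theta|>K/2$. For a large enough $C_0=C_0(c,\sigma_x)\ge1$, they give
\begin{equation}\label{far}
\av{|a-A|(1-\chi)}+\av{W(1+|x|)(1-\chi)}\le\varepsilon .
\end{equation}

In equilibrium, $\av{(s-c)(a-A)}=0$. Moreover, $(a-h)(p-c)\ge w|p-c|$. So \eqref{fubini}, \eqref{bias} and \eqref{far} imply
\[
\av{w|p-c|\chi}\le\av{(s-c)(a-A)\chi}+\av{(s-c)(A-h)\chi}\le3K\varepsilon .
\]
Using \eqref{bias} and \eqref{far} again, $\av{W|p-c|}\le6K\varepsilon\le CB$. Similarly, every function $v$ of the signals with $|v|\le1+|x|$ satisfies
\begin{equation}\label{test}
|\av{W(s-c)v}|\le\varepsilon+(1+K)\big(\av{|w-W|\chi}+\av{w|p-c|\chi}\big)\le CB .
\end{equation}

First take $v=h-x$. Its conditional mean is within $\varepsilon$ of $A-\theta$. Also $(s-c)(A-\theta)\ge m|A-\theta|$, and $\av W\le C$ by Lemma \ref{tails}. Hence $\av{W|A-\theta|}\le CB$, which completes the proof of \eqref{three}. It follows that $\av{W|h-\theta|}\le CB$ as well.

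Next let $n<\infty$, and take $v=s(h)-c$ in \eqref{test}. For any $\eta>0$, we have $s(h)=s(\theta)$ unless $\theta$ is within $\eta$ of a threshold or $|h-\theta|\ge\eta$. Therefore
\[
m^2\av W\le CB+2\av{W\chi_{\{s(h)\ne s(\theta)\}}}\le C(B+n\eta+B/\eta).
\]
The choice $\eta=\sqrt{B/n}$ gives \eqref{few}.\qed

\section{Proof of Proposition \ref{existence}}\label{proof_existence}

Choose $K$ such that $P(\epsilon^x>K-1)<\delta/2$. Define
\[
R_1:=\{x\le K,\ y\ge1-\tfrac72\delta\},\qquad R_0:=\{x\ge1-K,\ y\le\tfrac72\delta\}.
\]
Now let $\mathcal S$ be the set of strategies that equal $1$ on $R_1$ and $0$ on $R_0$. The following lemma adapts Lemma 2 of \citet{GK19} to attack functions that are arbitrary on $I$.

\begin{lemma}\label{gap}
There is an $\alpha_0\ge1$ such that the following holds for $\alpha\ge\alpha_0$.
\begin{enumerate}
\item If $A$ is anchored, then $U>0$ on $R_1$ and $U<0$ on $R_0$.
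\item If $a\in\mathcal S$, then $\Psi_a(\theta,b)>1-\delta$ for $\theta\le1$ and $b\ge1-3\delta$, and $\Psi_a(\theta,b)<\delta$ for $\theta\ge0$ and $b\le3\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Every attack that fails has a size $b_0\le1-8\delta$. Every state $\theta<0$ has a successful attack of size $b_1\in[1-2\delta,1]$. For $y\ge1-\frac72\delta$,
\[
\frac{f(y-b_1)}{f(y-b_0)}=\exp\Big(\frac\alpha2(b_1-b_0)(2y-b_0-b_1)\Big)\ge e^{3\delta^2\alpha}.
\]
So on $R_1$ the posterior odds of success are at least $e^{3\delta^2\alpha}P(\epsilon^x>K)$. This exceeds $c/(1-c)$ for large $\alpha$. The argument for $R_0$ is symmetric.

2. For large $\alpha$, we have $P(\epsilon^y>\delta/2)<\delta/2$. The signals then fall into $R_1$, respectively $R_0$, with probability above $1-\delta$.
\end{proof}

\subsection{Fixed Point}

Add the states to the left of $I$ to $H$, and those to the right of $I$ to $Z$. For $a\in\mathcal S$, put $F_a(\theta):=D_a(\theta,\theta)$. Let $A_a(\theta)$ be the smallest selected point of the bracket
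\[
\begin{array}{ll}
(1\,|\,1-2\delta)&\text{if }\theta\in H,\\
(2\delta\,|\,0)&\text{if }\theta\in Z,\\
(\theta\,|\,1-2\delta)&\text{if }\theta\in M\text{ and }F_a(\theta)\le0,\\
(2\delta\,|\,\theta)&\text{if }\theta\in M\text{ and }F_a(\theta)>0 .
\end{array}
\]
The function $A_a$ is Borel, by the measurable maximum theorem, and it is anchored. By Lemma \ref{gap}, all four brackets satisfy \eqref{bracket}. Hence
\begin{equation}\label{consistent}
A_a(\theta)=\Psi_a(\theta,A_a(\theta))\quad\text{for every }\theta .
\end{equation}
In the last case $\theta$ is not a root, so $A_a(\theta)<\theta$. The outcome $s_a$ of $A_a$ therefore satisfies
\begin{equation}\label{sign}
s_a=\chi_{\{F_a\le0\}}\quad\text{on }M .
\end{equation}
Let $U_a$ be the payoff function of $A_a$. By Lemma \ref{gap}, the map $a\mapsto\chi_{\{U_a\ge0\}}$ sends $\mathcal S$ into itself. We show that it is continuous.

Fix $a\in\mathcal S$. The functions $F_a$ and $D_a(\theta,\cdot)$ are analytic and unbounded on $\R$, so their zeros are isolated. By Lemma \ref{select}, the selected point is therefore unique for almost every $\theta\in H\cup Z$. If $\theta\in M$ and $F_a(\theta)\ne0$, both inequalities in \eqref{bracket} are strict. The selected points then form a compact set in the interior of the bracket, and they are also the selected points of a smaller bracket with rational endpoints. Applying Lemma \ref{select} to all rational brackets gives uniqueness for almost every $\theta\in M$.

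Let $a_j\to a$. For almost every $\theta$, the bracket for $a_j$ is eventually that for $a$, and $V_{a_j}(\theta,\cdot)\to V_a(\theta,\cdot)$ uniformly on it. Hence $A_{a_j}\to A_a$ almost everywhere. The outcome is fixed on $H\cup Z$, so \eqref{sign} gives $s_{a_j}\to s_a$ almost everywhere. By dominated convergence, $U_{a_j}\to U_a$ pointwise. The function $U_a$ is analytic on $\R^2$ and positive on $R_1$, so its zero set is null. Thus $\chi_{\{U_{a_j}\ge0\}}\to\chi_{\{U_a\ge0\}}$ almost everywhere, and hence weak$^*$.

The map therefore has a fixed point $a$. By \eqref{consistent}, $A_a$ is an equilibrium. It lies in $[1-2\delta,1]$ on $H$, in $[0,2\delta]$ on $Z$, and in $[2\delta,1-2\delta]$ on $M$. Part 2 of Lemma \ref{gap} sharpens these bounds to the stated ones.

\subsection{Counting Thresholds}

Let $M=I$. By \eqref{sign}, each threshold is an endpoint of $I$ or a zero of $F_a$ in $[0,1]$. The function $F_a(z)=\Psi_a(z,z)-z$ is entire. Taking absolute values of the two normal densities gives
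\[
|\Psi_a(z,z)|\le\exp\big(\tfrac12(\alpha+\sigma_x^{-2})(\operatorname{Im}z)^2\big).
\]
Hence $|F_a|\le6+e^{8(\alpha+\sigma_x^{-2})}$ on the circle $|z-2|=4$, while $|F_a(2)|\ge1$. By Jensen's formula, the disc $|z-2|\le2$ contains at most $\log_2\big(6+e^{8(\alpha+\sigma_x^{-2})}\big)$ zeros. So $n\le C\alpha$.\qed

\section{Proof of Proposition \ref{rigidity}}\label{proof_rigidity}

By Lemma \ref{gap}, the equilibrium strategy $a$ lies in $\mathcal S$. Consequently $M\subset I$, and $3\delta<A<1-3\delta$ on $M$. Outside $M$ we have $A<\delta$ or $A>1-\delta$. This gap lets us apply the imitation argument to $M$ alone.

Define $U_M$ and $Q_M$ like $U$ and $Q$, but integrate over $\theta\in M$ only. Then $|U_M|\le Q_M$. Let $Y:=\R\times[2\delta,1-2\delta]$. States in $M$ need an error above $\delta$ to produce signals outside $Y$, so
\begin{equation}\label{outside}
\iint_{Y^c}(1+|y|)\,Q_M\le Ce^{-\kappa\alpha}.
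\end{equation}
The other states need such an error to produce signals in $Y$, so $|U-U_M|\le f(\delta)$ on $Y$. Put $R:=\min\{Q_M,f(\delta)\}$. Since $Q_M\le f(0)\max_{\theta\in[0,1]}g(x-\theta)$,
\begin{equation}\label{inside}
\iint_YR\le\iint_Y\sqrt{f(\delta)Q_M}\le Ce^{-\kappa\alpha}.
\end{equation}

1.) We have $E[a\mid\theta]=A=E[y\mid\theta]$ at every state. Hence
\begin{equation}\label{local}
\iint(a-y)\,U_M=0 .
\end{equation}
Consider a point of $Y$. If $a=\chi_{\{U_M\ge0\}}$ there, then $(a-y)U_M\ge2\delta|U_M|$. Otherwise $U$ and $U_M$ lie on different sides of zero, so $|U_M|\le R$. In both cases,
\[
(a-y)U_M\ge2\delta|U_M|-2R .
\]
Combining this with \eqref{outside}, \eqref{inside} and \eqref{local} yields, for some $\kappa_0>0$,
\begin{equation}\label{small}
\iint|U_M|\le Ce^{-\kappa_0\alpha}.
\end{equation}
On $Y$ we have $|p-c|Q_M\le\min\{|U|,Q_M\}\le|U_M|+R$. Thus
\[
\int_ME[|p-c|\mid\theta]\,d\theta=\iint|p-c|Q_M\le Ce^{-\kappa\alpha}.
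\]
By the Cauchy--Schwarz inequality,
\begin{align*}
m\int_M|A-\theta|\,d\theta&\le\int_M(s-c)(A-\theta)\,d\theta=\iint(y-x)U_M\\
&\le\Big(\iint|U_M|\Big)^{1/2}\Big(\iint(y-x)^2Q_M\Big)^{1/2}.
\end{align*}
The last factor is bounded, so \eqref{small} proves part 1.

\medskip
2.) We show that $u:=(s-c)\chi_M$ has almost no low frequencies. That such a function must oscillate is the Sturm--Hurwitz principle, see \citet{EN04}. We prove the version that we need. Write $\hat u(\omega):=\int u(\theta)e^{i\omega\theta}d\theta$. The characteristic function of $\epsilon^y$ gives
\[
\iint e^{i\omega y}U_M=e^{-\omega^2/(2\alpha)}\int u(\theta)e^{i\omega A(\theta)}\,d\theta .
\]
Put $\Omega:=\sqrt{\kappa_0}\,\alpha$. For $|\omega|\le\Omega$, inequality \eqref{small} and part 1 imply
\[
|\hat u(\omega)|\le e^{\kappa_0\alpha/2}\iint|U_M|+\Omega\int_M|A-\theta|\,d\theta\le Ce^{-\kappa\alpha}.
\]
Fix a Schwartz function $\varphi$ with integral one whose Fourier transform is supported in $[-1,1]$, and let $\varphi_\Omega(t):=\Omega\varphi(\Omega t)$. We may assume $J\subset[0,1]$. By Parseval's identity,
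\[
\Big|\int u\,(\chi_J*\varphi_\Omega)\Big|\le C\Omega\sup_{|\omega|\le\Omega}|\hat u(\omega)|\le Ce^{-\kappa\alpha}.
\]
On the other hand,
\[
\int|\chi_J-\chi_J*\varphi_\Omega|\le2\int|t\,\varphi_\Omega(t)|\,dt\le C/\alpha .
\]
Since $|u|\le1$, these two bounds prove part 2.

\medskip
3.) We may assume $n<\infty$. The thresholds divide the line into $n+1\le2n$ open intervals on which $s$ is constant. For each such interval $J$, part 2 gives $m|J\cap M|\le C/\alpha$. Summing over the intervals yields $|M|\le Cn/\alpha$.\qed

\end{document}
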